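# Private Optimization under Gradient Symmetry: Optimal Rates and the Role of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wu and Hong (2020) proved that clipped private SGD converges when the per-example gradients are nearly symmetric about their mean. Their bound grows with the dimension $d$ even under perfect symmetry. We ask how well an arbitrary private algorithm can do under such a hypothesis. Suppose the empirical gradient noise is within Euclidean Wasserstein distance $w$ of a symmetric distribution that has mass $q$ within radius $c/4$. For smooth convex losses, we show that the optimal gradient norm under $(\epsilon,\delta)$-differential privacy is, up to logarithmic factors,
$$\frac wq+\frac{c}{qn\epsilon}+\frac{w\sqrt d}{n\epsilon}.$$
The dimension appears only multiplied by the asymmetry. Under exact symmetry it disappears, with no assumption of low rank, sparsity or Lipschitzness. The same improvement in the dimension dependence holds for nonconvex losses. Our lower bounds also show that the bias $w/q$ of clipped SGD is unavoidable for every private algorithm, and that symmetry of the population alone does not remove the dimension.

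## 1 Introduction

Consider minimizing $f(x)=\frac1n\sum_{i=1}^n f(x,s_i)$ over $x\in\mathbb R^d$ subject to differential privacy. The usual method is DP-SGD (Bassily et al., 2014; Abadi et al., 2016). It passes each per-example gradient through
$$\operatorname{clip}(g,c)=g\min\{1,c/\|g\|\},$$
averages the results and adds Gaussian noise.

Chen, Wu and Hong (2020), henceforth CWH, showed that clipping preserves descent when the gradient noise $\xi_i=\nabla f(x,s_i)-\nabla f(x)$ is nearly symmetric. Let $f$ be $G$-smooth with initial gap $D_f$. Suppose the empirical law of the $\xi_i$ is within Wasserstein distance $w$ of a symmetric law that has mass at least $q$ on $\{\|\xi\|<c/4\}$. In the regime $\|\nabla f\|\le 3c/4$, their Theorem 5 bounds the average squared gradient norm by
$$\tilde O\left(\frac{c\sqrt d}{q}\cdot\frac{\sqrt{GD_f}}{n\epsilon}+\frac{w^2}{q^2}\right).\tag{1}$$
Symmetry controls only the second term. The factor $\sqrt d$ in the first is usually regarded as the price of privacy. Two examples show how symmetry affects that price too.

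**Example 1.** Let the gradients be $\theta\pm\xi_1,\dots,\theta\pm\xi_{n/2}$ in an unknown order, with linearly independent $\xi_j$. The mean $\theta$ is the midpoint of $n/2$ pairs, and every other point is the midpoint of at most one. Changing a few examples does not change the most frequent midpoint. It can therefore be released privately with no noise, in any dimension.

**Example 2.** Let the gradients be $h,2h,\dots,nh$ for a vector $h$. Replacing $h$ by $(n+1)h$ gives another exactly symmetric dataset with a different mean. So symmetry does not always make the mean stable, and some error is necessary.

We show that Example 2 is essentially the worst symmetric instance, and we determine how quickly the dimension returns as symmetry is lost.

### 1.1 Our results

Write
$$R=\frac wq+\frac{c}{qn\epsilon}+\frac{w\sqrt d}{n\epsilon},\qquad \Gamma=\sqrt{GD_f}.$$
The initial point already has gradient norm at most $\sqrt2\,\Gamma$. The upper bounds below assume that $w\le qc/8$ and that $qn\epsilon$ is at least polylogarithmic.

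**The optimal rate for convex losses.** The minimax gradient norm is $\tilde\Theta(\min\{R,\Gamma\})$ (Theorems 3 and 5). This is tight in $c,q,w,d,n$ and $\epsilon$ simultaneously. For $w=0$ the upper bound has no dependence on $d$, not even a logarithmic one.

**Nonconvex losses.** The factor $c\sqrt d/q$ in (1) can be replaced by $c/q+w\sqrt d$. For $w=0$ each step takes polynomial time. If $w=0$ and the losses are real-analytic, the minimax gradient norm is $c/(qn\epsilon)$ up to a factor $\ln(2/\epsilon)$ (Theorem 4). For general smooth nonconvex losses our upper and lower bounds do not match.

**Limits of the improvement.** DP-SGD does not attain the dimension-free rate with any clipping threshold (Theorem 7). The way asymmetry is measured also matters. We use the Euclidean Wasserstein distance, whereas CWH use a weaker, one-dimensional transport cost. With their cost, or with symmetry of the population only, the bound $R$ fails and $c\sqrt d/(n\epsilon)$ is again necessary (Theorem 6).

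### 1.2 Related work

For Lipschitz smooth convex losses, Arora et al. (2023) showed that the optimal private empirical gradient norm is $\tilde\Theta(\sqrt d/(n\epsilon))$. For nonconvex, individually smooth losses they obtained $\tilde O((\sqrt d/(n\epsilon))^{2/3})$, which Lowy et al. (2024) improved in some regimes. Later work on clipping gives tight bounds on its bias (Koloskova et al., 2023), removes the bias by error feedback (Zhang et al., 2024), or uses symmetry against heavy tails without privacy (Armacki et al., 2025). The private rates in these papers all grow polynomially with $d$. Dimension-free rates are known for generalized linear models (Song et al., 2021) and under spectral decay (Li et al., 2022; Dagan et al., 2024). We know of no earlier result that obtains them from symmetry.

The closest work concerns private averaging of a cluster at an unknown location. There the cost of privacy is the *radius* of the cluster times $\sqrt d/(n\epsilon)$ (Tsfadia et al., 2022; Narayanan et al., 2022; Peter et al., 2024). We replace the radius in this term by the asymmetry, which can be zero for widely spread data. The third term of our lower bound is a version of the lower bounds in the last two papers. We include a short proof by the fingerprinting method (Bun et al., 2014; Kamath et al., 2019).

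We use several existing ideas. Estimating a center from pairwise midpoints goes back to Hodges and Lehmann (1963). Chaudhuri et al. (2024) privately average statistics over all pairs, whereas here as few as $n/2$ of the $n^2$ pairs are informative. Our sampler is an exponential mechanism (McSherry and Talwar, 2007), truncated in the spirit of Beimel et al. (2013), with an inverse-sensitivity score (Asi and Duchi, 2020; Hopkins et al., 2023). Locating a cluster in a random projection before averaging it follows Nissim et al. (2016). Kumabe and Yoshida (2023) stabilize matchings by entropy regularization. Recursive regularization is due to Allen-Zhu (2018); see also Foster et al. (2019) and Arora et al. (2023).

## 2 Private release of one gradient

Two datasets are neighbors if they differ in one entry, and $d_H$ denotes Hamming distance. An algorithm is $(\epsilon,\delta)$-DP if its output laws on neighbors satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. **Privacy is required on all datasets.** Symmetry is used only for accuracy.

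Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $\Lambda=\ln(n/\delta)$. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences. Algorithms know the parameters $c,q,w,G,D_f$.

**Definition 1.** Let $g=(g_1,\dots,g_n)$ be vectors in $\mathbb R^d$ with mean $\bar g$, and let $p$ be the empirical law of $\xi_i=g_i-\bar g$. We call $g$ *$(c,q,w)$-symmetric* if some law $\tilde p$, invariant under $\xi\mapsto-\xi$, satisfies
$$\tilde p(\|\xi\|<c/4)\ge q,\qquad W_1(p,\tilde p)\le w.$$
Here $W_1$ is the Wasserstein distance with Euclidean cost. A dataset is $(c,q,w)$-symmetric if its gradients are so at every $x$. The law $\tilde p$ may depend on $x$.

Theorem 2 of CWH, together with Cauchy–Schwarz, gives for every such $\tilde p$ and every $v\in\mathbb R^d$
$$\big\|\mathbb E_{\xi\sim\tilde p}\operatorname{clip}(v+\xi,c)\big\|\ge q\min\{\|v\|,3c/4\}.\tag{2}$$

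Given a score $K\ge0$ and a measure $\lambda$, let $\mathrm{Sample}(K,\lambda,\epsilon)$ draw an output with probability proportional to the weights
$$e^{-\epsilon K(y)/4}\,\mathbf 1\{K(y)\le n/8\}\,\lambda(dy)\ \text{ for }y,\qquad e^{-\epsilon n/64}\ \text{ for a failure symbol }\bot.$$

### 2.1 Exactly symmetric gradients

Let $g_1,\dots,g_n$ lie in any real vector space, and let $N(z)$ be the number of entries equal to $z$. Define the *defect*
$$K(y)=n-\sum_z\min\{N(z),N(2y-z)\}.$$
This is the least number of entries whose deletion leaves a multiset symmetric about $y$. The *midpoint mechanism* is $\mathrm{Sample}(K,\lambda,\epsilon)$ with $\lambda$ the counting measure. Apart from $\bot$, only midpoints $(g_i+g_j)/2$ can be returned, so in $\mathbb R^d$ the mechanism takes polynomial time.

**Theorem 1.** *If $n\epsilon\ge C\Lambda$, the midpoint mechanism is $(\epsilon,\delta)$-DP. If $g$ is symmetric about its mean, the output $y$ has the following properties.*

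1. *$K(y)\le C\Lambda/\epsilon$ with probability at least $1-\delta$.*
2. *$K(y)\le C\ln(2/\epsilon)/\epsilon$ with probability at least $9/10$.*
3. *If $g$ is $(c,q,0)$-symmetric and $K(y)<3qn/4$, then $\|y-\bar g\|\le cK(y)/(qn)$.*

Part 2 rests on a sumset argument. In any dimension, a symmetric multiset has at most $8s+1$ points of defect at most $s$. Up to a constant, this is the count for the progression in Example 2.

### 2.2 Approximately symmetric gradients

When $w>0$, the midpoints may all be distinct. Two properties survive.

**Lemma 1.** *Let $g$ be $(c,q,w)$-symmetric with $w\le qc/8$.*

1. *For some permutation $\pi$, at least $n/2$ indices satisfy $\|(g_i+g_{\pi(i)})/2-\bar g\|\le2w$.*
2. *If $g'$ is also $(c,q,w)$-symmetric and $d_H(g,g')\le t\le qn/8$, then $\|\bar g-\bar g'\|\le 2w/q+2ct/(qn)$.*

Part 1 says that a cluster of radius $2w$ around the mean is hidden among the $n^2$ midpoints. There may be other clusters, and each example contributes to about $n$ midpoints. The next theorem finds a suitable cluster privately. We state it for general statistics of pairs, because we will also apply it to minimizers.

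**Theorem 2.** *Let $\mathcal P$ be a set of datasets, let $\theta:\mathcal P\to\mathbb R^d$, let $z$ map pairs of examples to $\mathbb R^d$, and let $r>0$. Suppose every $S\in\mathcal P$ has a permutation $\pi$ such that*
$$\|z(s_i,s_{\pi(i)})-\theta(S)\|\le r\quad\text{for at least $n/2$ indices } i.$$
*If $n\epsilon\ge C\Lambda$, there is an $(\epsilon,\delta)$-DP mechanism with the following guarantee. On input $S\in\mathcal P$, with probability at least $1-\delta$, its output $\hat\theta$ satisfies*
$$\|\hat\theta-\theta(S^*)\|\le13r+C\Lambda^4\frac{r\sqrt d}{n\epsilon}$$
*for some $S^*\in\mathcal P$ with $d_H(S,S^*)\le C\Lambda/\epsilon$.*

The mechanism locates the cluster in a random projection of dimension $O(\Lambda)$. It then averages the cluster with weights on which one example has only polylogarithmic total influence. The Gaussian noise in $\mathbb R^d$ is thus calibrated to $r$, however widely the data are spread.

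Take $z(g_i,g_j)=(g_i+g_j)/2$, $\theta(g)=\bar g$ and $r=2w$. Theorem 2 and Lemma 1 then give the following result for $w>0$, and Theorem 1 gives it for $w=0$.

**Corollary 1.** *Let $w\le qc/8$ and $qn\epsilon\ge C\Lambda$. There is an $(\epsilon,\delta)$-DP mechanism that, on $(c,q,w)$-symmetric input, returns with probability at least $1-\delta$ a vector $\hat g$ with*
$$\|\hat g-\bar g\|\le C\left(\frac wq+\Lambda\frac{c}{qn\epsilon}+\Lambda^4\frac{w\sqrt d}{n\epsilon}\right).$$

## 3 Private optimization with symmetric gradients

Each loss $f(\cdot,s)$ is differentiable. Call a dataset *admissible* if it is $(c,q,w)$-symmetric, $\nabla f$ is $G$-Lipschitz, and $f(x_1)-\inf f\le D_f$ for a public initial point $x_1$.

**Theorem 3 (Convex losses).** *Let every $f(\cdot,s)$ be convex, and put $J=1+\lceil\log_2(2+\Gamma^2/R^2)\rceil$. Suppose $w\le qc/8$ and $qn\epsilon\ge CJ\Lambda$. There is an $(\epsilon,\delta)$-DP algorithm that, on every admissible dataset, returns with probability at least $1-\delta$ a point $\hat x$ with*
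$$\|\nabla f(\hat x)\|\le CJ^2\Lambda^4R.$$

The algorithm releases only $J$ vectors. It exploits the fact that a regularized minimizer of the full objective is close to the regularized minimizers of many two-example objectives.

**Theorem 4 (Nonconvex losses).** *There are $(\epsilon,\delta)$-DP algorithms with the following guarantees on admissible datasets.*

1. *Suppose $w\le qc/8$ and $qn\epsilon\ge\max\{C\Lambda^2,\Gamma/c\}$. With probability at least $1-\delta$, the iterates satisfy*
$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le C\Lambda^9\left(\frac cq+w\sqrt d\right)\frac{\Gamma}{n\epsilon}+C\frac{w^2}{q^2}.$$
2. *Suppose $w=0$, $qn\epsilon\ge C\Lambda$, and every $f(\cdot,s)$ is real-analytic on $\mathbb R^d$. With probability at least $9/10$,*
$$\|\nabla f(\hat x)\|\le C\,\frac{c\ln(2/\epsilon)}{qn\epsilon}.$$

**Remark on the assumptions.** Like (1), part 1 needs symmetry only at the iterates. It allows the pairing of examples to change at every step. None of our upper bounds assumes that individual losses are Lipschitz or have Lipschitz gradients.

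**Remark on computation.** For $w=0$, part 1 is gradient descent with the midpoint mechanism. We make no efficiency claim for the other optimization algorithms. Their purpose is to identify the minimax rate.

## 4 Lower bounds

All our lower bounds use $x_1=0$ and the convex, analytic loss
$$f(x,s)=\tfrac G2\|x\|^2-\langle s,x\rangle,\qquad s\in\mathbb R^d.\tag{3}$$

**Theorem 5.** *Let $qn\epsilon\ge1$ and $\delta\le\epsilon/(100\sqrt d)$. No $(\epsilon,\delta)$-DP algorithm achieves*
$$\|\nabla f(\hat x)\|\le\min\{R,\Gamma\}/C$$
*with probability at least $9/10$ on every admissible dataset for the loss (3).*

In particular, the term $w^2/q^2$ in (1), including its dependence on $q$, cannot be removed by a better clipping rule or by any private bias correction.

The bias term of CWH is stated using the transport distance $W_{v,c}$ with cost
$$\big|\langle v,\operatorname{clip}(v+\xi,c)-\operatorname{clip}(v+\xi',c)\rangle\big|,\qquad v=\nabla f(x).$$
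It satisfies $W_{v,c}\le\|v\|W_1$, which is how their theorem yields (1). The next result shows that our upper bounds fail if $w$ only bounds $W_{v,c}/\|v\|$.

**Theorem 6.** *Let $d\ge Cn$, $\delta\le\epsilon/(100\sqrt d)$ and $\Gamma\ge c\sqrt d/(n\epsilon)$. Consider the datasets for (3) with initial gap at most $D_f$ for which some symmetric $\tilde p$ supported in $\{\|\xi\|<c/4\}$ satisfies*
$$W_{v,c}(\tilde p,p)\le c\|v\|/\sqrt n\quad\text{for all }v.$$
*No $(\epsilon,\delta)$-DP algorithm achieves $\|\nabla f(\hat x)\|\le c\sqrt d/(4000\,n\epsilon)$ with probability at least $9/10$ on all of them.*

The hard datasets are i.i.d. samples from a spherical Gaussian, so their population is exactly symmetric.

Finally, consider DP-SGD with $T$ steps, any threshold $c'$, and any step sizes and batch sizes. Let its noise variance be $\sigma^2\ge v_0c'^2T/(n\epsilon)^2$ for a constant $v_0>0$. This covers the calibration used by CWH.

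**Theorem 7.** *Let $d\ge4$, and let $\hat x$ be any function of the DP-SGD iterates. There is an admissible dataset with $w=0$ and $q=1$ on which, with probability at least $1/2$,*
$$\|\nabla f(\hat x)\|\ge\frac14\min\left\{\Gamma,\ \frac{c'\sqrt{v_0d/3}}{n\epsilon}\right\}.$$
*If $d\ge12(n\epsilon)^2/v_0$, the right side can be replaced by $\Gamma/4$ for every $c'$.*

## 5 Conclusion and Future Work

For convex losses, we determined the best private accuracy available under approximate symmetry of the empirical gradients. The bias $w/q$ in the analysis of CWH is optimal. Their factor $c\sqrt d/q$ can be reduced to $c/q+w\sqrt d$, although DP-SGD does not achieve this.

The improvement requires the sample itself to be nearly symmetric in Euclidean distance. This is a strong condition, and we do not claim that neural network gradients satisfy it. Two questions remain open. One is to attain $\tilde O(R)$ in polynomial time when $w>0$. The other is the exact rate for smooth nonconvex losses with $w=0$, which lies between $(n\epsilon)^{-1}$ and $(n\epsilon)^{-1/2}$ up to logarithms.

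## A Proof of Theorem 1

### A.1 The sampler

**Lemma 2.** *Suppose $K_S(y)\le K_{S'}(y)+2$ for all neighbors $S,S'$ and all $y$, and $\lambda\{K_S\le n/8\}\le B$ for all $S$. Then $\mathrm{Sample}(K_S,\lambda,\epsilon)$ is $(\epsilon,4Be^{-\epsilon n/64})$-DP. If $\lambda\{K_S=0\}\ge1$, then*
$$\mathbb P(\bot\text{ or }K_S(y)>t)\le e^{-\epsilon n/64}+Be^{-\epsilon t/4}.$$

**Proof.** Fix neighbors $S,S'$, and let $Y$ be the union of their two sets $\{K\le n/8\}$. Replace the indicator in both samplers by the indicator of $Y$. The two sets of weights then agree within a factor $e^{\epsilon/2}$, so the modified laws agree within $e^\epsilon$.

The modification adds weight at most $Be^{-\epsilon n/32}$ to a total of at least $e^{-\epsilon n/64}$. It therefore changes each law by at most $Be^{-\epsilon n/64}$ in total variation. Privacy follows because $1+e^\epsilon\le4$.

For the tail bound, note that the total weight is at least $1$. ∎

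### A.2 The midpoint mechanism

**Privacy and part 1.** If one entry changes, we can delete it and its partner from a symmetric sub-multiset. So $K$ changes by at most $2$. At most $n^2$ points have $K\le n/8$, and $K(\bar g)=0$ for symmetric $g$. Apply Lemma 2 with $B=n^2$.

**Part 2.** Symmetry gives $N(2y-z)=N(z-v)$ for $v=2(y-\bar g)$. Hence $K(y)=\phi(v)$, where
$$\phi(v)=\tfrac12\sum_z|N(z)-N(z-v)|.$$
The function $\phi$ is subadditive, and
$$\sum_v(n-\phi(v))=\sum_{z,z'}\min\{N(z),N(z')\}\le n^2.$$
Writing $A_s=\{\phi\le s\}$, we obtain $|A_{n/2}|\le2n$.

Let $0<s\le n/2$ and $j=\lfloor n/(2s)\rfloor\ge n/(4s)$. The $j$-fold sumset of $A_s$ lies in $A_{n/2}$. Finite nonempty subsets of a real vector space satisfy $|X+Y|\ge|X|+|Y|-1$, as one sees by ordering their span lexicographically. Therefore $j(|A_s|-1)\le2n$, and so $|A_s|-1\le8s$.

Put $a=\epsilon/4$. Since $e^{-aK}=\int_K^\infty ae^{-as}ds$, the points with $t<K\le n/8$ have total weight at most
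$$\int_t^\infty8s\,ae^{-as}\,ds=8(t+1/a)e^{-at}.$$
This is at most $1/20$ for $t=C\ln(2/\epsilon)/\epsilon$. The weight of $\bot$ is also at most $1/20$, and the total weight is at least $1$.

**Part 3.** A sub-multiset of $n-K(y)$ entries is symmetric about $y$, and clipping is odd. Thus
$$\Big\|\frac1n\sum_i\operatorname{clip}(g_i-y,c)\Big\|\le\frac{cK(y)}n<\frac{3qc}4.$$
By (2), the left side is at least $q\min\{\|\bar g-y\|,3c/4\}$. The claim follows. ∎

## B Proof of Lemma 1

The law $p$ and its reflection are both within $w$ of $\tilde p$, so they are within $2w$ of each other. By Birkhoff's theorem, some optimal coupling between them is a permutation $\pi$. Hence $\frac1n\sum_i\|\xi_i+\xi_{\pi(i)}\|\le2w$. Markov's inequality gives part 1.

For part 2, let $H_g(y)=\frac1n\sum_i\operatorname{clip}(g_i-y,c)$. Clipping is odd and 1-Lipschitz, so $\|H_{g'}(\bar g')\|\le w$. Changing $t$ entries changes $H$ by at most $2ct/n$. Comparing $p$ with $\tilde p$ and using (2), we get
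$$q\min\{\|\bar g-\bar g'\|,3c/4\}\le w+\|H_g(\bar g')\|\le2w+2ct/n\le qc/2.$$
The minimum must therefore equal $\|\bar g-\bar g'\|$, which proves the bound. ∎

## C Proof of Theorem 2

### C.1 Stable weights on a graph

**Lemma 3.** *Let $n\ge3$ and $\ell=\ln n$. Every bipartite graph with $n$ vertices on each side can be assigned edge weights $x_e>0$ with the following properties, where absent edges have weight zero.*

1. *If the graph has a matching of size $m$, then $\sum_ex_e\ge m/3$.*
2. *Deleting all edges at one vertex changes the weight vector by at most $6\ell^3$ in $\ell_1$.*

**Proof.** For edge multipliers $\gamma_e\in[0,1]$, let $L\in\mathbb R^{2n}$ minimize the strongly convex function
$$\tfrac12\sum_aL_a^2+\sum_{e=ab}\gamma_e\,e^{-L_a-L_b},$$
and set $x_{ab}=\gamma_{ab}e^{-L_a-L_b}$. The weights in the lemma are those for $\gamma\equiv1$. Stationarity gives
$$L_a=\sum_bx_{ab}.\tag{4}$$
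Thus $0\le L_a\le ne^{-L_a}$, which implies $L_a\le\ell$.

When $\gamma\equiv1$, every edge satisfies $L_a+L_b\ge2e^{-L_a-L_b}$, and so $L_a+L_b\ge2/3$. Summing over a matching and using $\sum_ex_e=\frac12\sum_aL_a$ proves part 1.

For part 2, give multiplier $t\in[0,1]$ to the edges at a vertex $a_0$ and multiplier $1$ to the others. By the implicit function theorem, $L$ is continuously differentiable in $t$. Put $\beta_{ab}=\dot\gamma_{ab}e^{-L_a-L_b}\ge0$ and $\beta=\sum_e\beta_e$. Then
$$\dot x_{ab}=\beta_{ab}-x_{ab}(\dot L_a+\dot L_b).$$
Differentiating (4) gives
$$(1+L_a)|\dot L_a|\le\sum_b\beta_{ab}+\sum_bx_{ab}|\dot L_b|.$$
Sum over $a$. By (4), the quantity $\sum_aL_a|\dot L_a|$ appears on both sides and cancels, leaving $\sum_a|\dot L_a|\le2\beta$. Consequently
$$\sum_e|\dot x_e|\le\beta+\sum_aL_a|\dot L_a|\le3\ell\beta.$$
Finally, $\beta\le n$ and $\beta=L_{a_0}/t\le\ell/t$. Hence $\int_0^1\beta\,dt\le1+\ell^2\le2\ell^2$. ∎

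### C.2 The mechanism

Let $\delta_0=\delta/8$ and $k=\lceil4\ln(8n^4/\delta_0)\rceil=O(\Lambda)$. Write $z_{ij}=z(s_i,s_j)$.

**Projection.** Draw $A\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. Say that $A$ *preserves* a vector $u$ if $\|u\|/2\le\|Au\|\le2\|u\|$. By the chi-square Chernoff bound, a fixed vector fails to be preserved with probability at most $2e^{-k/4}$. Any fixed $4n^4$ vectors are therefore all preserved with probability at least $1-\delta_0$.

**Selection.** Say that $S^*\in\mathcal P$ *certifies* $y\in\mathbb R^k$ if, for some permutation $\pi$, at least $n/2$ indices satisfy both
$$\|z(s_i^*,s^*_{\pi(i)})-\theta(S^*)\|\le r\quad\text{and}\quad\|Az(s^*_i,s^*_{\pi(i)})-y\|<3r.$$
Define
$$K_S(y)=\min\{d_H(S,S^*):S^*\text{ certifies }y\},$$
with $\min\emptyset=\infty$. Its sublevel sets are open in $(A,y)$, so it is measurable. Let $\lambda$ be Lebesgue measure on $\mathbb R^k$, scaled so that a ball of radius $r$ has measure $1$. Draw $y$ from $\mathrm{Sample}(K_S,\lambda,\epsilon/2)$.

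**Averaging.** Form the bipartite graph on two copies of $[n]$ with edge set
$$E_S(y)=\{(i,j):\|Az_{ij}-y\|<3r\}.$$
If $y=\bot$ or the graph has no edges, return $0$. Otherwise take the weights of Lemma 3. Let $\nu_S$ be the measure that puts mass $x_{ij}$ at $z_{ij}$ for each edge, and let $m_S$ be its barycenter. Return $m_S+\mathcal N(0,\sigma^2I_d)$, where
$$\Delta=\frac{3456\,\ell^3r}{n},\qquad\sigma=\frac{2\Delta\sqrt{2\ln(2/\delta_0)}}{\epsilon}.$$

The analysis uses the following observation. Suppose $S^*$ certifies $y$ and $d_H(S,S^*)\le n/8$. Each changed index affects at most two of the certifying pairs. Therefore
$$E_S(y)\text{ contains a matching of at least $n/4$ edges with }\|z_{ij}-\theta(S^*)\|\le r.\tag{5}$$

### C.3 Privacy

For every $A$, the score $K_S$ changes by at most $1$ between neighbors. By (5), the set $\{K_S\le n/8\}$ is covered by $n^2$ balls of radius $3r$. Lemma 2 applies with $B=n^23^k$. Since $\ln B=O(\Lambda)$ and $n\epsilon\ge C\Lambda$, selection is $(\epsilon/2,\delta_0)$-DP.

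Fix neighbors $S,S'$. With probability at least $1-\delta_0$, the matrix $A$ preserves all differences among their at most $2n^2$ pair statistics. Fix such an $A$, and a point $y$ with $K_S(y)\le n/8$. We have three bounds.

- By (5) and Lemma 3, the total mass $|\nu_S|$ is at least $n/12$. The graph $E_{S'}(y)$ has at least $n/4-2>0$ edges, so $m_{S'}$ is defined.
- Deleting both copies of the changed index makes the two graphs and their pair statistics identical. Four applications of Lemma 3 give $\|\nu_S-\nu_{S'}\|_1\le24\ell^3$.
- Every point in either support is mapped to within $3r$ of $y$. The union of the supports thus has diameter at most $12r$.

Since $m_{S'}$ lies in the convex hull of that union,
$$\|m_S-m_{S'}\|=\frac1{|\nu_S|}\Big\|\int(u-m_{S'})\,(\nu_S-\nu_{S'})(du)\Big\|\le\frac{12r\cdot24\ell^3}{n/12}=\Delta.$$

Let $Q_y,Q'_y$ be the laws of the averaging step on $S$ and $S'$. The Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1) gives, for every event $F$,
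$$Q_y(F)\le\min\{1,e^{\epsilon/2}Q'_y(F)\}+\delta_0.$$
This also holds for $y=\bot$. Integrate over the selection law on $S$, and apply the privacy of selection to the minimum, which takes values in $[0,1]$. We obtain $P_S(F\mid A)\le e^\epsilon P_{S'}(F\mid A)+2\delta_0$. The exceptional matrices add at most $\delta_0$.

### C.4 Accuracy

Let $S\in\mathcal P$. With probability at least $1-\delta_0$, the matrix $A$ preserves all vectors $z_{ij}-z_{i'j'}$ and $z_{ij}-\theta(S)$. Then $S$ certifies every $y$ with $\|y-A\theta(S)\|<r$, so $\lambda\{K_S=0\}\ge1$.

By Lemma 2, except with probability $2\delta_0$, the selected $y$ is certified by some $S^*$ with
$$d_H(S,S^*)\le\min\{n/8,\ (8/\epsilon)\ln(B/\delta_0)\}.$$
By (5), some point in the support of $\nu_S$ is within $r$ of $\theta(S^*)$. The support has diameter at most $12r$, so $\|m_S-\theta(S^*)\|\le13r$.

Except with probability $\delta_0$, the Gaussian noise has norm at most
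$$\sigma\big(\sqrt d+\sqrt{2\ln(1/\delta_0)}\big)\le C\Lambda^4r\sqrt d/(n\epsilon).$$
The total failure probability is at most $4\delta_0\le\delta$. ∎

## D Proof of Theorem 3

If $w=0$, run the mechanism with $w=qc/(n\sqrt d)$ instead. This at most triples $R$ in the error bound below. We may therefore assume $w>0$.

**One round.** Let $\psi$ be a public quadratic with Hessian $\mu I$, where $\mu>0$. Write $f_S$ for the empirical loss of $S$. Let $\mathcal P$ be the set of $(c,q,w)$-symmetric datasets, and define
$$\theta(S)=\arg\min(f_S+\psi),\qquad z(s,s')=\arg\min\Big(\frac{f(\cdot,s)+f(\cdot,s')}2+\psi\Big).$$
At $\theta(S)$, the objective of the pair $(i,j)$ has gradient $(\xi_i+\xi_j)/2$. By strong convexity and Lemma 1(1), the hypothesis of Theorem 2 holds with $r=2w/\mu$.

For $S,S^*\in\mathcal P$ with $d_H(S,S^*)\le t\le qn/8$, strong convexity and Lemma 1(2) give
$$\mu\|\theta(S)-\theta(S^*)\|\le\|\nabla f_S(\theta(S^*))-\nabla f_{S^*}(\theta(S^*))\|\le\frac{2w}q+\frac{2ct}{qn}.$$
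Apply Theorem 2 with parameters $(\epsilon/J,\delta/J)$. Since $J\le n$, its logarithmic factor is at most $2\Lambda$. Its Hamming radius is $O(J\Lambda/\epsilon)$, which is at most $qn/8$. So with probability at least $1-\delta/J$, it returns $u$ with
$$\|u-\theta(S)\|\le E/\mu,\qquad E=CJ\Lambda^4R.\tag{6}$$

**The recursion.** Put $\mu_j=2^{j-1}R^2/D_f$, $u_0=x_1$ and $F_1=f+\frac{\mu_1}2\|\cdot-u_0\|^2$. In round $j=1,\dots,J$, use (6) to release an estimate $u_j$ of $\theta_j=\arg\min F_j$. Then set
$$F_{j+1}=F_j+\tfrac{\mu_j}2\|\cdot-u_j\|^2.$$
The regularizer in $F_j$ has Hessian $\mu_jI$ and depends only on earlier outputs. By composition, the algorithm is $(\epsilon,\delta)$-DP. All rounds succeed with probability at least $1-\delta$, and we work on that event.

We have $\|\nabla F_{j+1}(\theta_j)\|=\mu_j\|\theta_j-u_j\|\le E$, so $\|\theta_{j+1}-\theta_j\|\le E/(2\mu_j)$. Summing a geometric series gives $\|\theta_J-\theta_j\|\le E/\mu_j$. Also, $F_1(\theta_1)\le F_1(u_0)$ gives $\mu_1\|\theta_1-u_0\|\le\sqrt{2\mu_1D_f}=\sqrt2R$.

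Since $\nabla F_J(\theta_J)=0$,
$$\|\nabla f(\theta_J)\|\le\mu_1\|\theta_J-u_0\|+\sum_{j=1}^{J-1}\mu_j\|\theta_J-u_j\|\le\sqrt2R+E+2(J-1)E.$$
Return $\hat x=u_J$. Because $\mu_J\ge G$, smoothness gives $\|\nabla f(u_J)-\nabla f(\theta_J)\|\le E$. Hence $\|\nabla f(\hat x)\|\le\sqrt2R+2JE$. ∎

## E Proof of Theorem 4

### E.1 Smooth losses

Put $M=c/q+w\sqrt d$. If $M\ge n\epsilon\Gamma$, take $T=1$ and use $\|\nabla f(x_1)\|^2\le2\Gamma^2$. Otherwise let
$$T=\min\left\{\Big\lceil\frac{n\epsilon\Gamma}M\Big\rceil,\ \Big\lfloor\frac{(qn\epsilon)^2}{C_1\Lambda^3}\Big\rfloor\right\},\qquad\epsilon_0=\frac{\epsilon}{2\sqrt{2T\ln(2/\delta)}},\qquad\delta_0=\frac\delta{2T},$$
where $C_1$ is a large absolute constant. The hypothesis on $qn\epsilon$ ensures $T\ge1$. Also $T\le n^2$, so $\ln(n/\delta_0)\le4\Lambda$. The second bound on $T$ then ensures that Corollary 1 applies with parameters $(\epsilon_0,\delta_0)$.

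Run $x_{t+1}=x_t-\hat g_t/G$, where $\hat g_t$ is given by Corollary 1. By advanced composition (Dwork and Roth, 2014, Theorem 3.20), the iterates are DP with parameters
$$\epsilon_0\sqrt{2T\ln(2/\delta)}+T\epsilon_0(e^{\epsilon_0}-1)\le\epsilon\quad\text{and}\quad T\delta_0+\delta/2=\delta.$$
With probability at least $1-\delta$, every step satisfies
$$\|\hat g_t-\nabla f(x_t)\|\le E:=C\Big(\frac wq+\Lambda^{9/2}\frac{M\sqrt T}{n\epsilon}\Big).$$
Smoothness gives $f(x_{t+1})\le f(x_t)-(\|\nabla f(x_t)\|^2-E^2)/(2G)$. The average squared gradient norm is therefore at most $2\Gamma^2/T+E^2$.

Since $T\le2n\epsilon\Gamma/M$, the term $E^2$ obeys the claimed bound. For the other term, $\Gamma\le cqn\epsilon$ gives
$$\frac{\Gamma^2}T\le\frac{M\Gamma}{n\epsilon}+\frac{2C_1\Lambda^3\Gamma^2}{(qn\epsilon)^2}\le C\Lambda^3\frac{M\Gamma}{n\epsilon}.\qquad∎$$

### E.2 Analytic losses

For each permutation $\pi$, consider the closed set of points $x$ at which
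$$\nabla f(x,s_i)+\nabla f(x,s_{\pi(i)})=2\nabla f(x)\quad\text{for all }i.$$
Since $w=0$, these finitely many sets cover $\mathbb R^d$. One of them has nonempty interior, and by analyticity it is all of $\mathbb R^d$. The vector fields $\nabla f(\cdot,s_i)$ thus form a multiset symmetric about $\nabla f$ in the vector space of maps $\mathbb R^d\to\mathbb R^d$.

Run the midpoint mechanism once in that space. With probability at least $9/10$, it returns a field $y(\cdot)$ of defect $K\le C\ln(2/\epsilon)/\epsilon$. The hypothesis $qn\epsilon\ge C\Lambda$ implies $\epsilon\ge1/n$, and hence $K<3qn/4$.

At each $x$, the point $y(x)$ has defect at most $K$ for the gradients at $x$. The proof of Theorem 1(3) gives
$$\sup_x\|y(x)-\nabla f(x)\|\le cK/(qn).$$
Return any $\hat x$ with $\|y(\hat x)\|\le\inf_x\|y(x)\|+c/n$, chosen as a function of $y$ alone. This is post-processing. Since $f$ is smooth and bounded below, $\inf_x\|\nabla f(x)\|=0$. Hence $\|\nabla f(\hat x)\|\le2cK/(qn)+c/n$. ∎

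## F Proofs of Theorems 5–7

For the loss (3), the noise $\xi_i=\bar s-s_i$ does not depend on $x$, and $\|\nabla f(\hat x)\|=\|G\hat x-\bar s\|$. The initial gap is at most $D_f$ whenever $\|\bar s\|\le\Gamma$. It therefore suffices to prove lower bounds for estimating $\bar s$. Write $\rho=\sqrt d/(n\epsilon)$.

### F.1 A fingerprinting lemma

**Lemma 4.** *Let $d\ge10^6$, $\delta\le\epsilon/(100\sqrt d)$, $\sigma>0$ and $200\sigma/\sqrt n\le\tau\le\sigma\rho/10$. Draw $\theta\sim\mathcal N(0,\tau^2I/d)$ and $s_i=\theta+\sigma\zeta_i/\sqrt d$, with independent $\zeta_i\sim\mathcal N(0,I)$. Every $(\epsilon,\delta)$-DP estimator $\hat m$ satisfies $\mathbb P(\|\hat m-\bar s\|\le\tau/20)<0.89$.*

**Proof.** Suppose otherwise. Let $u=\hat m/\|\hat m\|$, with $u=0$ if $\hat m=0$. By Chebyshev's inequality, with probability at least $0.99$ we have both $\|\theta\|\ge0.95\tau$ and $\|\bar s-\theta\|\le2\sigma/\sqrt n\le\tau/100$. So with probability at least $0.88$,
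$$\langle u,\theta\rangle\ge\|\theta\|-2\|\hat m-\theta\|\ge0.83\tau.$$
Applying Cauchy–Schwarz on the complementary event gives
$$\mathbb E\langle u,\theta\rangle\ge(0.88\cdot0.83-\sqrt{0.12})\,\tau>\tau/3.\tag{7}$$

Fix $i$. Let $u'$ be the output after $\zeta_i$ is replaced by an independent copy, and put $X=\langle u,\zeta_i\rangle$ and $X'=\langle u',\zeta_i\rangle$. Condition on all the Gaussian variables. Both $|X|$ and $|X'|$ are at most $\|\zeta_i\|$. Integrating the privacy inequality over their upper and lower tails, and then removing the conditioning, gives
$$\mathbb EX\le\mathbb EX'+(e^\epsilon-1)\mathbb E|X'|+2\delta\,\mathbb E\|\zeta_i\|\le2\epsilon.$$
Here $\mathbb EX'=0$ and $\mathbb E|X'|\le1$, because $u'$ is independent of $\zeta_i$.

The posterior mean is $\mathbb E[\theta\mid S]=\frac{\tau^2}{n\tau^2+\sigma^2}\sum_is_i$. It follows that $\mathbb E[\theta\mid S]=\frac{\tau^2}{\sigma^2}\sum_i\mathbb E[s_i-\theta\mid S]$. Given $S$, the output $u$ is independent of $\theta$. Therefore
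$$\mathbb E\langle u,\theta\rangle=\frac{\tau^2}{\sigma\sqrt d}\sum_i\mathbb E\langle u,\zeta_i\rangle\le\frac{2\tau^2}{\sigma\rho}\le\frac\tau5,$$
which contradicts (7). ∎

### F.2 Proof of Theorem 5

It suffices to treat each term of $R$ separately, truncated at $\Gamma$.

The first two terms use a two-point argument. Suppose two admissible datasets differ in $m\le1/\epsilon$ entries and their means are $\Delta$ apart. Error below $\Delta/2$ with probability $9/10$ on both would imply, by group privacy, that $0.9\le e\,(0.1+m\delta)$. This is false. In both constructions the points lie on one coordinate axis.

**The term $c/(qn\epsilon)$.** Let $m=\lfloor1/\epsilon\rfloor$ and $h=\min\{c/(5qn),\Gamma/m\}$. Take an $n$-term progression with spacing $h$, centered at $0$. Its $\lceil qn\rceil$ central points are within $qnh<c/4$ of the center, so it is $(c,q,0)$-symmetric.

Moving its first $m$ points to the far end translates the multiset by $mh$. Both datasets are admissible, and $\Delta=mh\ge\min\{c/(10qn\epsilon),\Gamma\}$.

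**The term $w/q$.** First let $q\le1/4$. Put $n_0=\lceil qn\rceil\le2qn$, $n_1=n-n_0\ge n/2$ and $h=\min\{w/(4q),\Gamma\}$. Let $S$ consist of $n_0$ zeros and an $n_1$-term progression with spacing $h$, centered at $0$. Its empirical law $\tilde p$ is symmetric and has mass at least $q$ at zero.

Obtain $S'$ by moving the first point of the progression to the far end. The mean becomes $\Delta=hn_1/n$. After centering, the zeros have moved by $hn_1/n$ and the progression has moved by $hn_0/n$. The distance to $\tilde p$ is thus at most $2hn_0n_1/n^2\le4qh\le w$. Both datasets are admissible, and $\Delta\ge h/2$.

If $q>1/4$, let $h=\min\{w/2,\Gamma\}$. Compare the all-zero dataset with the dataset in which one entry equals $nh$. After centering, the latter is within $2h\le w$ of the point mass at zero. Both are admissible, and $\Delta=h\ge\min\{w/(8q),\Gamma\}$.

**The term $w\rho$.** If $\min\{w\rho,\Gamma\}\le2000w$, the previous case already gives the bound. Otherwise $\rho>2000$, so $d\ge10^6$. Apply Lemma 4 with $\sigma=w/2$ and $\tau=\min\{w\rho,\Gamma\}/20$.

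With probability at least $0.99$, we have $\|\bar s\|\le\Gamma$ and
$$\frac1n\sum_i\|s_i-\bar s\|\le\Big(\frac1n\sum_i\|s_i-\theta\|^2\Big)^{1/2}\le2\sigma=w.$$
The dataset is then admissible, with $\tilde p$ the point mass at zero. An algorithm with error at most $\tau/20$ with probability $9/10$ on admissible data would succeed with overall probability at least $0.891$. This contradicts Lemma 4. ∎

### F.3 Proof of Theorem 6

Use the model of Lemma 4 with $\sigma=c/20$ and $\tau=\sigma\rho/10$. Its hypotheses hold because $d\ge Cn$. By the standard Gaussian norm bounds, the following hold together with probability at least $0.99$:

- $\|\bar s\|\le\Gamma$;
- $\|\zeta_i\|\le2\sqrt d$ for every $i$;
- the matrix with rows $\zeta_i$ has operator norm at most $3\sqrt d$.

On this event $\|\xi_i\|\le4\sigma<c/4$. Let $\tilde p$ be the average of $p$ and its reflection.

The value $\langle v,\operatorname{clip}(v+\xi,c)\rangle$ is unchanged when the component of $\xi$ orthogonal to $v$ changes sign. Since clipping is 1-Lipschitz, the cost of moving $\xi$ to $-\xi$ is at most $2|\langle v,\xi\rangle|$. Moving half of each atom gives
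$$W_{v,c}(\tilde p,p)\le\frac1n\sum_i|\langle v,\xi_i\rangle|\le\Big(\frac1n\sum_i\langle v,s_i-\theta\rangle^2\Big)^{1/2}\le\frac{3\sigma\|v\|}{\sqrt n}.$$
The dataset therefore belongs to the stated class with probability at least $0.99$. Lemma 4 rules out error $\tau/20=c\rho/4000$. ∎

### F.4 Proof of Theorem 7

Fix $0<a\le\Gamma$. By a volume argument, the ball of radius $a$ contains $2^d$ points at pairwise distance at least $a/2$. Choose $\theta$ uniformly among them, and let every example equal $\theta$. This dataset is admissible with $w=0$ and $q=1$.

The noisy gradient at step $t$ is $\operatorname{clip}(Gx_t-\theta,c')+\mathcal N(0,\sigma^2I)$. Its conditional mean differs from the one for $\theta=0$ by at most $\min\{a,2c'\}$. By the chain rule for relative entropy, the mutual information between $\theta$ and the transcript is at most
$$\frac{T\min\{a,2c'\}^2}{2\sigma^2}\le\frac{(n\epsilon)^2}{2v_0}\min\{a/c',2\}^2.$$
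This is at most $d/6$ if $a\le c'\sqrt{v_0d/3}/(n\epsilon)$. It is at most $d/6$ for every $a$ if $d\ge12(n\epsilon)^2/v_0$.

In either case, Fano's inequality shows that $\theta$ is misidentified with probability at least $1-(d/6+\ln2)/(d\ln2)\ge1/2$. An estimate with error below $a/4$ would identify it. Taking the largest permitted $a$ proves both claims. ∎
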